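# High-dimensional Cox Regression Beyond Gaussian Covariates: Existence, Critical Window and Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye, Zhang and Zhou (2022) studied the maximum partial likelihood estimator (MPLE) with Gaussian covariates when $p/n\to\delta$, and asked whether their theory extends to other covariate distributions. We determine the existence boundary of the unpenalized MPLE, and its limiting bias and error everywhere below that boundary, for a class of designs that includes independent covariates with uniformly integrable squares and all log-concave distributions. Neither proportional hazards nor independent censoring is assumed. Both answers are given by convex programs. They reduce to the Gaussian answers for independent covariates with many small effects, but in general a single null covariate can move the boundary. For Gaussian covariates we also resolve the transition itself: the probability of existence follows a normal curve on a window of order $\sqrt n$, with an explicit variance.

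**Keywords:** Cox Regression, High-dimensionality, Leave-one-out, Phase Transition, Universality.

## 1 Introduction

### 1.1 Background

The Cox model assigns the hazard $\lambda_0(t)\exp(X^\top\beta^*)$ to a subject with covariates $X\in\mathbb R^p$. When $p$ is comparable to the sample size $n$, the MPLE of $\beta^*$ is biased and may fail to exist. For Gaussian $X$, Ye, Zhang and Zhou (2022) showed that it exists if $\delta<h_L$ and does not if $\delta>h_U$, where $h_L$ and $h_U$ are the lower and upper limits of a random quadratic program. They also derived its limiting error, assuming that certain processes evaluated at a proximal point converge.

### 1.2 Motivation

Genotypes are discrete, laboratory values are skewed, and one regressor is often a nonlinear function of others. Moreover, a zero-one law says nothing about a study whose dimension is close to the boundary. We therefore ask:

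- **(A)** Where is the boundary, and how does the MPLE behave below it, for non-Gaussian and dependent covariates?
- **(B)** What is the probability that the MPLE exists near the boundary?

### 1.3 Prior works and our contribution

Candès and Sur (2020) found the existence boundary for Gaussian logistic regression, and Tang and Ye (2020) treated binary models with elliptical covariates. For the Gaussian Cox model, Coolen et al. (2017) and Massa and Coolen (2024) gave replica predictions. Massa (2025) analyzed a ridge-penalized piecewise exponential model rigorously.

For regularized separable losses, Mai and Liao (2025) and Yaakoubi et al. (2026) described the fitted score as a possibly non-Gaussian mean plus Gaussian noise. Zhang et al. (2026) proved this description under a Poincaré inequality; see also Louart (2026). It is the starting point for our formulas. Those results do not cover the MPLE, whose loss is unpenalized, non-separable and not Lipschitz.

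Our contributions are as follows.

1. We give the sharp existence boundary for general designs and outcome distributions (Theorem 3.1).
2. We obtain the limiting probability of existence inside the critical window for Gaussian designs (Theorem 3.2).
3. We identify the bias and error of the MPLE for general designs, with no convergence assumption on auxiliary processes (Theorem 4.1). We also give a condition under which the Gaussian constants remain valid (Corollary 4.2).

### 1.4 Technical tools

Gaussian comparison is unavailable for (A). We approximate the partial likelihood from both sides by separable losses indexed by monotone functions. Each such loss is analyzed by the leave-one-out method (El Karoui, 2018), using a self-concordance condition (Bach, 2010) and a martingale central limit theorem. A measure of the discordance between risk scores and event times then lets us remove the smoothing and the penalty. The use of a Hilbert space program in place of scalar equations follows Bellec and Koriyama (2025). For (B), we combine the conic approach of Goldstein, Nourdin and Peccati (2017) with an expansion of a semiparametric isotonic fit.

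Section 2 gives the setup, Section 3 treats existence, and Section 4 treats estimation. Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Basic setup

We observe $n$ i.i.d. copies $(X_i,Y_i,\Delta_i)$ of $(X,Y,\Delta)$, whose law may depend on $n$. Here $Y>0$ is the follow-up time and $\Delta$ is the event indicator. The design matrix is $\mathbf X$. Except in Theorem 3.2, $p/n\to\delta\in(0,\infty)$. By affine equivariance we take $EX=0$ and $EXX^\top=I_p$. The variable $Z\sim N(0,1)$ is independent of $(X,Y,\Delta)$.

For an integrable risk score $U$, put $S_U(y)=E[1\{Y\ge y\}e^U]$ and
$$\mathcal L(U)=E[\Delta\{\log S_U(Y)-U\}],\qquad \mathcal V(U)=E[I_{12}(U_2-U_1)_+].$$
Subscripts denote independent copies, and $I_{12}=\Delta_11\{Y_2\ge Y_1\}$. Both functionals are convex. For $u\in\mathbb R^n$, let $\mathcal L_n(u)$ and $\mathcal V_n(u)$ be their versions under the empirical distribution.

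The MPLE $\widehat\beta$ minimizes $\mathcal L_n(\mathbf X\beta)$, and we say that it *exists* if there is a unique minimizer. By Jacobsen (1989), this happens if and only if $\mathcal V_n(\mathbf Xb)>0$ for all $b\ne0$.

### 2.2 Assumptions

We write UI for uniformly integrable.

- **A1.** $\sup_{\|A\|\le1}E|X^\top AX-\operatorname{tr}A|=o(p)$, and $\{(v^\top X)^2:\|v\|=1,\ n\ge1\}$ is UI.
- **A2.** There is $c_0>0$ such that $P\{\Delta_1=1,\ Y_2>Y_1,\ v^\top(X_2-X_1)\ge c_0\}\ge c_0$ for all $n$ and all unit $v$.
- **A3.** For each $\epsilon>0$, the infimum of $\|\mathbf X^\top u\|/\sqrt p$ over unit $u$ with at most $(1-\epsilon)p$ nonzero entries is bounded away from zero in probability.

The first part of A1 is the usual condition for the Marchenko–Pastur law (Yaskov, 2016). A2 says that no linear score orders the population perfectly. A3 excludes near-linear dependence among fewer than $(1-\epsilon)p$ subjects.

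By *the Cox model* we mean a fixed baseline hazard, bounded $\|\beta^*\|$, and a censoring time with a fixed law that is independent of everything else, with $P(\Delta=1)>0$.

**Proposition 2.1.** *A1 and A3 hold if $X$ has independent coordinates whose squares form a UI family, or if $X$ is log-concave. Under A1, the Cox model satisfies A2.*

## 3 Existence of the MPLE

### 3.1 Phase transition boundary

Let $\mathcal F$ be the set of nonincreasing real functions on $(0,\infty)$, and put $R(w)=\Delta w+(1-\Delta)w_+$. Define
$$h_n=\inf_{\mu\in\mathbb R^p,\ f\in\mathcal F}E\,R\big(Z+\mu^\top X-f(Y)\big)^2. \tag{1}$$
The events contribute at least $P(\Delta=1)$, and $\mu=0$, $f=0$ is admissible. Hence $P(\Delta=1)\le h_n\le\{1+P(\Delta=1)\}/2$.

**Theorem 3.1.** *Assume A1 and A2.*

*(a) If $\delta<\liminf h_n$, the MPLE exists with probability tending to one, and $\|\widehat\beta\|=O_P(1)$.*

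*(b) If $\delta>\limsup h_n$ and A3 holds, the probability that the MPLE exists tends to zero.*

**Remark 3.1.** The first part of A1 cannot be dropped from (a). Let $X$ equal $(\sqrt{10}\,G,0)$ with probability $1/10$ and $(0,\sqrt{10/9}\,G)$ otherwise, where $G\sim N(0,I_{p/2})$. With continuous uncensored times independent of $X$, we have $h_n=1$. Yet $\mathbf X$ is rank deficient with high probability once $\delta>1/5$.

**Remark 3.2 (one null covariate can move the boundary).** Take hazard $e^Q$ with $Q\sim N(0,1)$, and censoring at time 1. If the other covariates are independent Gaussians, Jensen's inequality reduces $\mu^\top X$ in (1) to $tQ$. Helly's theorem and Fatou's lemma give a minimizer $(t,f)$ with $\int_0^1f^2<\infty$ and $f(1)$ finite. Its residual $r=R(Z+tQ-f(Y))$ satisfies
$$\phi(q):=E[r\mid Q=q]=\int_0^1\{tq-f(y)\}e^{q-ye^q}dy+e^{-e^q}E\{Z+tq-f(1)\}_+ .$$
As $q\to-\infty$, the first term is $e^q\{tq+O(1)\}$. The second is $o(e^q)$ if $t>0$ and is bounded away from zero if $t\le0$. Thus $\phi\not\equiv0$.

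Stationarity gives $E\phi(Q)=EQ\phi(Q)=0$. So replacing one null covariate by $\phi(Q)/\|\phi(Q)\|_2$ preserves the covariance, the joint law of $(Q,Y,\Delta)$, and A1–A3. It lowers (1) by a fixed positive amount, because $E[r\phi(Q)]>0$.

### 3.2 The critical window

Now let $X=(Q,G)$, where $(Q,Y,\Delta)$ has a fixed law with $Q\in\mathbb R^k$, $k\ge1$, and $G\sim N(0,I_{p-k})$ is independent of it. After a rotation, this includes the Gaussian Cox model with fixed signal strength. By Jensen's inequality, $h_n$ equals the constant $h$ obtained by putting $Q$ in place of $X$ in (1).

**Theorem 3.2.** *Suppose that $Q$ satisfies A2, $Ee^{c\|Q\|}<\infty$ for some $c>0$, and $P(\Delta=0)>0$. Along all minimizing sequences, $R(Z+\mu^\top Q-f(Y))$ has the same $L^2$ limit $r$. The constant*
$$\varsigma^2=h(1-h)+E[r^2(r-Z)^2]$$
*is finite and positive, and*
$$\sup_{k<p\le n}\left|P(\text{the MPLE exists})-\Phi\Big(\frac{nh-p}{\varsigma\sqrt n}\Big)\right|\to0 .$$

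The proof also shows that the random quantity defining $h_L$ and $h_U$ converges in probability to $h$.

## 4 An Asymptotic Theory for General Designs

### 4.1 Error analysis

Let $U$ range over square-integrable functions of $(X,Y,\Delta,Z)$. Consider the convex program
$$m_n=\inf_{(\mu,\sigma,U)\in\mathcal C_n}\mathcal L(U),\qquad \mathcal C_n=\big\{(\mu,\sigma,U):\|U-\mu^\top X-\sigma Z\|_2\le\sigma\sqrt\delta\big\}. \tag{2}$$
Here $\mu^\top X+\sigma Z$ represents an out-of-sample risk score and $U$ an in-sample one. The constraint limits the amount of overfitting.

**Theorem 4.1.** *Assume A1–A3 and $\delta<\liminf h_n$. For large $n$, the infimum in (2) is attained, and all minimizers share the same pair $(\mu_n,\sigma_n)$, which is bounded in $n$. For all deterministic unit vectors $v_n$,*
$$v_n^\top(\widehat\beta-\mu_n)\to^p0,\qquad \|\widehat\beta-\mu_n\|-\sigma_n\to^p0 . \tag{3}$$
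*For an independent subject with covariates $X_0$, in bounded Lipschitz distance,*
$$d_{BL}\big(\operatorname{Law}\{X_0^\top(\widehat\beta-\mu_n)\mid X_0\},\,N(0,\sigma_n^2)\big)\to^p0 . \tag{4}$$

In the Cox model, (3) gives $\|\widehat\beta-\beta^*\|^2=\|\mu_n-\beta^*\|^2+\sigma_n^2+o_P(1)$.

### 4.2 Universality

**Corollary 4.2.** *Assume the Cox model, A1 and A3, with $\beta^*=\kappa v$, $\|v\|=1$ and fixed $\kappa>0$. Suppose that $v^\top X\to^dQ$ and*
$$\|(I-vv^\top)E[Xe^{isv^\top X}]\|\to0\quad\text{for every }s\in\mathbb R. \tag{5}$$
*Let $h$ be the value of (1) in the model with the single covariate $Q$ and coefficient $\kappa$. Then $h_n\to h$. If $\delta<h$ and $(\kappa a^*,b^*)$ is the minimizing pair of (2) in that model, then*
$$\widehat\beta^\top\beta^*/\|\beta^*\|^2\to^pa^*,\qquad\|\widehat\beta-a^*\beta^*\|\to^pb^* .$$
*These hypotheses hold with $Q\sim N(0,1)$ for Gaussian $X$. They also do so for independent coordinates with UI squares when $\max_j|\beta_j^*|\to0$.*

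## 5 Conclusion

The existence and the estimation error of the MPLE are governed by the programs (1) and (2), well outside the Gaussian setting. Two questions remain open here. We have not extended the limit law of a single null coefficient to non-Gaussian designs. Our critical window also requires all but finitely many covariates to be Gaussian.

# Supplementary Material

Constants $c,C$ do not depend on $n$. The symbol $o_L(1)$ denotes a term that vanishes as $L\to\infty$, uniformly in large $n$.

## S1 Preliminary results

We use four standard facts.

**(F1)** For any event $A$, the function $G(y)=P(A,Y\ge y)$ satisfies $P(A,\,G(Y)\le\theta)\le\theta$. The same holds with $Y\le y$.

**(F2)** If $\bar f$ is $f$ clipped to $[-L,L]$, then
$$|R(w-\bar f)|\le\min\{2L,|R(w-f)|\}+2|w|1\{|w|>L\}.$$

**(F3)** For $f\in\mathcal F$, we have $\mathcal V(U)\le2E|R(U-f(Y))|$. A2 gives $\mathcal V(\mu^\top X)\ge c_0^2\|\mu\|$, so near-minimizers of (1) have $\|\mu\|\le C$. By (F2), we may then impose $|f|\le L$ at a cost $o_L(1)$.

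**(F4)** Under any law, the monotone functions bounded by $M$ are covered by $e^{CM/\epsilon}$ brackets of $L^2$ size $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Choosing one member of the class per bracket gives a deterministic *list* whose size is bounded in $n$. With probability tending to one, every member is within $2\epsilon$ of a listed one in both the population and empirical $L^1$ norms.

**Lemma S1.** *Under A1, $E\sup_{\|b\|\le1}\|\mathbf Xb\|_1\le Cn$, and*
$$E\sup_{\|b\|\le1}\frac1n\sum_i(|X_i^\top b|-L)_+=o_L(1).$$

*Proof.* We run a barrier argument on random vectors, as in Srivastava and Vershynin (2013). For $A\prec tI$, let $\Psi_t(A)=\operatorname{tr}(t-A)^{-1}$ and
$$B=\frac{(t+1-A)^{-2}}{\Psi_t(A)-\Psi_{t+1}(A)}+(t+1-A)^{-1}.$$
Then $\operatorname{tr}B\le1+\Psi_t(A)$. Lemma 3.3 of Batson, Spielman and Srivastava (2012) states that if $q\ge x^\top Bx$, then $A'=A+xx^\top/q$ satisfies $A'\prec(t+1)I$ and $\Psi_{t+1}(A')\le\Psi_t(A)$.

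Start from $A=0$, $t=p$, and add the $X_i$ in turn with $q_i=1+X_i^\top B_iX_i$. This gives $\sum_i(X_i^\top b)^2/q_i\le p+n$ for $\|b\|\le1$. Each $B_i\succeq0$ is independent of $X_i$ and has trace at most 2, so the $q_i$ are UI.

Cauchy–Schwarz gives the first claim. Splitting at $q_i=\sqrt L$ bounds the second supremum by
$$C/\sqrt L+C\Big(n^{-1}\sum_iq_i1\{q_i>\sqrt L\}\Big)^{1/2}.\qquad\square$$

Consequently $\|\mathbf X^\top w\|\le O_P(n)\|w\|_\infty$ uniformly in $w$. Also, outside events of arbitrarily small probability, the empirical laws of $\mathbf Xb$ with $\|b\|\le1$ form a UI family.

**Lemma S2.** *Assume A1 and A3, and fix $\epsilon>0$. Uniformly over index sets $D$ with $|D|\le(1-2\epsilon)p$ and over $u$ with $\mathbf X^\top u=0$,*
$$\|u\|\le O_P(1)\,\|u_{D^c}\|_1/\sqrt n .$$

*Proof.* Let $u'$ keep the entries in $D$ and the $\lfloor\epsilon p\rfloor$ other entries of largest magnitude. Then $\|u-u'\|_\infty\le\|u_{D^c}\|_1/(\epsilon p)$. By A3,
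$$\sqrt p\,\|u'\|\le O_P(1)\|\mathbf X^\top(u-u')\|\le O_P(n)\|u-u'\|_\infty.$$
Finally, $\|u-u'\|\le\sqrt n\|u-u'\|_\infty$. $\square$

## S2 Properties of the partial likelihood

The next lemma holds on arbitrary probability spaces, which may vary along a sequence. It therefore applies to both population and empirical distributions.

Put $K=\log S_U(Y)-U$. For nondecreasing $a$ with values in $[0,e^L]$, let $\Lambda_a(y)=E[\Delta a(Y)1\{Y\le y\}]$ and
$$\ell_a(u)=\Lambda_a(Y)\,e^{4L}\log(1+e^{u-4L})-\Delta\{u+\log(a(Y)+e^{-2L})+1\}.$$

**Lemma S3.**

*(a) $\inf_{f\in\mathcal F,|f|\le M}E|R(U-f(Y))|\le3\sqrt{M\mathcal V(U)}+E(|U|-M)_+$.*

*(b) $EK_-\le C+\log(1+E|U|)$, and $K_-$ is UI whenever $E|U|$ is bounded.*

*(c) If $U$ is UI, $\mathcal V(U)\ge c$ and $s\to\infty$, then $\mathcal L(sU)\to\infty$.*

*(d) Suppose that $U,U'$ are UI and $\mathcal L(U),\mathcal L(U')\le C$. If $\mathcal L(U)+\mathcal L(U')-2\mathcal L(\frac{U+U'}2)\to0$, then $\mathcal V(U-U')\to0$.*

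*(e) Suppose that $E|U|\le C$, $\mathcal L(U)\le C$ and $P(\Delta_1=1,Y_2>Y_1)\ge c$. Let $F_Y$ be the distribution function of $Y$. For each $\epsilon>0$, the difference $\mathcal L(U)-\mathcal L(U-\epsilon F_Y(Y))$ is bounded below by a positive constant.*

*(f) For every $a$, $\mathcal L(U\wedge L)\le E\ell_a(U)+E(U-L)_++2e^{-L}$. If $U$ is UI, some $a$ satisfies $E\ell_a(U)\le\mathcal L(U)+o_L(1)$.*

*Proof.* (a) Clipping does not increase $\mathcal V$, so assume $|U|\le M$. Set
$$f(y)=\sup\{t\in[-M,M]:P(Y\ge y,U\ge t)\ge\theta\},$$
with $\sup\emptyset=-M$. Then $\mathcal V(U)\ge\theta E[\Delta(f(Y)-U)_+]$. By (F1), $P(U\ge t>f(Y))\le\theta$ for each $t$, so $E(U-f(Y))_+\le2M\theta$. Now optimize over $\theta$.

(b) On $A_j=\{j\le U<j+1\}$ we have $K\ge\log G_j(Y)-1$, where $G_j(y)=P(A_j,Y\ge y)$. By (F1), for $x>0$,
$$P(K<-t)\le E|U|/x+(2x+2)e^{1-t}.$$
A suitable $x$ makes this at most $C(1+E|U|)^{1/2}e^{-t/2}$, which gives both claims.

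(c) By UI, $P(I_{12}=1,U_2-U_1\ge c')\ge2c'$ for some $c'>0$. So the variable $K$ associated with $sU$ is at least $sc'+\log c'$ on a subset of $\{\Delta=1\}$ of probability at least $c'$. Apply (b) on the complement.

(d) Let $\pi=1\{Y_2\ge Y_1\}e^{U_2}/S_U(Y_1)$, and define $\pi'$ likewise. Both are densities with respect to subject 2. With $E_2$ denoting integration over that subject, the convexity gap equals
$$-2E[\Delta_1\log E_2\sqrt{\pi\pi'}]\ge E[\Delta_1(\sqrt\pi-\sqrt{\pi'})^2].$$
By (b), $E\Delta|K|\le C$. Hence $\log\pi=U_2-U_1-K_1$ is tight on $\{I_{12}=1\}$, and $\log(\pi/\pi')\to^p0$ there.

Put $D=U-U'$. Since $\log(\pi/\pi')$ is $D_2$ minus a function of $Y_1$, we get $I_{12}I_{13}(D_3-D_2)\to^p0$. Now $I_{12}I_{23}\le I_{12}I_{13}$. Given subjects 2 and 3, the probability of $I_{12}=1$ is $G(Y_2)$, where $G(y)=P(\Delta=1,Y\le y)$. By (F1),
$$P(I_{23}=1,|D_3-D_2|>\epsilon)\le\theta+o(1)/\theta$$
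for all $\epsilon,\theta>0$. Uniform integrability finishes the proof.

(e) The difference is at least $E[\Delta_1\pi(1-e^{-\epsilon\{F_Y(Y_2)-F_Y(Y_1)\}})]$. By (F1), the event $\{\Delta_1=1,\ F_Y(Y_2)-F_Y(Y_1)>c/2\}$ has probability at least $c/2$. On it, $\log\pi$ is tight as in (d).

(f) Fubini's theorem gives $E[\Lambda_a(Y)e^U]=E[\Delta a(Y)S_U(Y)]$. Also,
$$e^{u\wedge L}-e^{-2L}\le e^{4L}\log(1+e^{u-4L})\le e^u .$$
The first claim follows from $\log S\le a'S-\log a'-1$ with $a'=a+e^{-2L}$. For the second, $a=1/\max(S_U,e^{-L})$ gives $E\ell_a(U)\le\mathcal L(U)+E(-L-K-U)_+$. Apply (b). $\square$

## S3 Analysis of the convex program

In this section we assume only A2, the UI part of A1, and $\delta<\liminf h_n$. Write $W=\mu^\top X+\sigma Z$.

**Lemma S4.** *For large $n$, $\mathcal V(U)\ge c(\|\mu\|+\sigma)$ on $\mathcal C_n$.*

*Proof.* Otherwise, by homogeneity, some subsequence has $\|\mu\|+\sigma=1$ and $\mathcal V(U)\to0$. Lemma S3(a) gives $f\in\mathcal F$ with $E|R(U-f(Y))|\to0$. By (1) and (F2),
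$$\sigma\sqrt{h_n}\le\|R(W-\bar f(Y))\|_2\le\sigma\sqrt\delta+o(1)+o_L(1).$$
Thus $\sigma\to0$, and then $\mathcal V(\mu^\top X)\to0$. This contradicts A2. $\square$

**Lemma S5.** *For large $n$, (2) has a unique minimizing pair $(\mu_n,\sigma_n)$. The minimizers are uniformly bounded, and $-C\le m_n\le0$. A triple violating the constraint by a small amount $e$ has $\mathcal L(U)\ge m_n-Ce$. If $e\to0$ and $\mathcal L(U)\le m_n+o(1)$, then $\|\mu-\mu_n\|+|\sigma-\sigma_n|\to0$.*

*Proof.* We have $m_n\le\mathcal L(0)\le0$. By Lemmas S4 and S3(c), the sets $\mathcal C_n\cap\{\mathcal L\le1\}$ are uniformly bounded. Lemma S3(b) then gives $m_n\ge-C$. With Fatou's lemma, it also shows that $\mathcal L$ is lower semicontinuous on $L^2$. Convexity and weak compactness yield a minimizer.

Take two feasible sequences with values $m_n+o(1)$, labeled so that $\sigma\ge\sigma'$. Lemma S3(d) gives $\mathcal V(U-U')\to0$. Their midpoint also has value $m_n+o(1)$, so by Lemma S3(e) its constraint has slack $o(1)$. For $\rho=U-W$ and $\rho'=U'-W'$, it follows that
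$$\|\rho-\rho'\|_2^2=2\|\rho\|_2^2+2\|\rho'\|_2^2-\|\rho+\rho'\|_2^2\le\delta(\sigma-\sigma')^2+o(1).$$
Thus $(\mu-\mu',\sigma-\sigma',U-U')$ lies in $\mathcal C_n$ after an $o(1)$ change in its last component. Lemma S4 gives $\|\mu-\mu'\|+\sigma-\sigma'\to0$. The same argument with $n$ held fixed proves uniqueness.

Finally, let $\bar Z$ be $Z$ clipped at a level for which $\|Z-\bar Z\|_2\le\sqrt\delta/2$. Then $\mathcal L(\bar Z)\le C$. Mixing a triple with $(0,1,\bar Z)$, with weight $2e/\sqrt\delta$ on the latter, removes a violation of size $e$. The remaining claims follow by convexity. $\square$

## S4 Leave-one-out analysis

Fix $\lambda\in(0,1)$ and $M<\infty$. Let $\ell(u)=\ell_n(u;Y,\Delta)$ be convex and three times differentiable, with
$$|\ell(0)|,\ |\ell'|,\ \ell''\le M,\qquad|\ell'''|\le M\ell''.$$
Write $\ell_i$ for the loss of subject $i$. Let $g\sim N(0,I_p/p)$ be independent of the data, and put
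$$J(\mu,\sigma,U)=E\ell(U)+\tfrac\lambda2(\|\mu\|^2+\sigma^2).$$

**Proposition S6.** *Under A1, there are a random vector $\hat b$ and bounded deterministic $\mu,\sigma,d$, with $0<d\le\min(1,\sigma)$, having the following properties. Put $\gamma=\delta d/\lambda$ and $W=\mu^\top X+\sigma Z$, and let $U$ solve $U+\gamma\ell'(U)=W$.*

*(i) The vector $\hat b$ satisfies (3) and (4) with the pair $(\mu,\sigma)$.*

*(ii) We have $n^{-1}\sum_i\ell_i(X_i^\top\hat b)=E\ell(U)+o_P(1)$. If $\varphi(\cdot\,;Y,\Delta)$ is uniformly Lipschitz and uniformly bounded at 0, then $E\varphi(X_1^\top\hat b;Y_1,\Delta_1)^2=E\varphi(U;Y,\Delta)^2+o(1)$.*

*(iii) Uniformly over $b$ in any fixed ball,*
$$\frac1n\sum_i\ell_i(X_i^\top b)+\frac\lambda2\|b\|^2-\lambda g^\top b\ge J(\mu,\sigma,U)-\lambda d-o_P(1).$$

*(iv) For large $n$, $(\mu,\sigma,U)\in\mathcal C_n$. Every bounded sequence $(\mu_0,\sigma_0,U_0)\in\mathcal C_n$ satisfies $J(\mu,\sigma,U)\le J(\mu_0,\sigma_0,U_0)+\lambda+o(1)$.*

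*Proof.* Constants here may depend on $\lambda$ and $M$. Write $g=\sum_i\xi_i/\sqrt{np}$ with independent $\xi_i\sim N(0,I_p)$, and call $(X_i,Y_i,\Delta_i,\xi_i)$ unit $i$. Put $\tau=\lambda\sqrt{n/p}$ and $\chi_i=1\{\|X_i\|^2\le2p\}$. By A1, $E\chi_i\to1$. Let $\hat b$ minimize
$$F(b)=\frac1n\sum_i\{\chi_i\ell_i(X_i^\top b)-\tau\xi_i^\top b\}+\frac\lambda2\|b\|^2 .$$
Define $\mu=E\hat b$, $\sigma^2=E\|\hat b-\mu\|^2$, $d=Eg^\top\hat b$ and $\psi_i=\chi_i\ell_i'(X_i^\top\hat b)$. Let $F_i$ and $g^{(i)}$ omit unit $i$. Let $b^{(i)}$ minimize $F_i$, with Hessian $H_i\succeq\lambda I$ at that point.

Strong convexity gives $\|\hat b\|\le\|\nabla F(0)\|/\lambda$. This gradient is an average of i.i.d. vectors with bounded mean and with norm $O(\sqrt n)$ in every $L^q$. So $\|\hat b\|$ has bounded moments of all orders, as does $\|b^{(i)}\|$. Put
$$w_i=n^{-1}H_i^{-1}(\tau\xi_i-\psi_iX_i),\qquad z_i=\hat b-b^{(i)}-w_i .$$
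Strong convexity and isotropy give, for any $v$ determined by the other units,
$$\sqrt n(\|w_i\|+\|z_i\|)\le C(1+\|\xi_i\|/\sqrt n),\qquad E[(v^\top w_i)^2\mid\text{other units}]\le C\|v\|^2/n^2. \tag{S1}$$

*Step 1: $\sqrt n\|z_i\|\to0$ in every $L^q$.* Let $j$ range over the indices $j\ne i$ with $\chi_j=1$. Put $u_j=X_j^\top b^{(i)}$, $s_j=X_j^\top w_i$ and $t_j=X_j^\top z_i$. The vector $H_i^{-1}X_j/\sqrt n$ is bounded and independent of unit $i$, so the variables $ns_j^2$ are UI. Hence $\sum_js_j^2=O_P(1)$ and $\max_j|s_j|\to^p0$.

Let $e_j=\ell_j'(u_j+s_j)-\ell_j'(u_j)-\ell_j''(u_j)s_j$. Since $\nabla F_i(\hat b)=H_iw_i$,
$$n\lambda\|z_i\|^2=-\sum_je_jt_j-\sum_j\{\ell_j'(u_j+s_j+t_j)-\ell_j'(u_j+s_j)\}t_j .$$
Moving the argument of $\ell_j''$ by $y$ changes it by a factor of at most $e^{M|y|}$. So, when $\max_j|s_j|$ is small, the right side is at most
$$\sum_j\ell_j''(u_j)\{Cs_j^2|t_j|-c|t_j|\min(|t_j|,1)\}\le C\sum_js_j^4\to^p0 .$$
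The bound (S1) upgrades this to convergence in $L^q$.

*Step 2: concentration.* By (S1) and Step 1, omitting unit $i$ changes each of
$$v_n^\top\hat b,\quad\|\hat b\|^2,\quad\|\hat b-\mu\|^2,\quad g^\top\hat b$$
by $o(n^{-1/2})$ in $L^2$. It changes $\min F$ by $O(1/n)$ in $L^2$, as one sees by evaluating the omitted term at $\hat b$ and $b^{(i)}$. By the Efron–Stein inequality, all five variances tend to zero.

We next use the second-order Stein formula (Bellec and Zhang, 2021). For standard Gaussian $G$ and Lipschitz $\Gamma$, it states that
$$E\{G^\top\Gamma(G)-\operatorname{div}\Gamma(G)\}^2=E\|\Gamma(G)\|^2+E\operatorname{tr}[\{\nabla\Gamma(G)\}^2].$$
As $\partial b^{(i)}/\partial g^{(i)}=\lambda H_i^{-1}$, it gives
$$\lambda\operatorname{tr}H_i^{-1}/p=g^{(i)\top}b^{(i)}+o_P(1)=d+o_P(1).$$
Likewise, Gaussian integration by parts gives $d=\lambda E\operatorname{tr}\{\nabla^2F(\hat b)\}^{-1}/p$. Jensen's inequality yields $\lambda/(\lambda+M)\le d\le1$, and Cauchy–Schwarz yields $d\le\sigma$.

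By A1, $X_i^\top H_i^{-1}X_i/n=\gamma+o_P(1)$. Therefore
$$X_i^\top\hat b=X_i^\top b^{(i)}-\gamma\psi_i+o_P(1). \tag{S2}$$

*Step 3: Gaussian scores.* Fix $s,t\in\mathbb R$, and let $E_i$ denote conditioning on the first $i$ units. Put
$$D_i=(E_i-E_{i-1})(sw_i+t\xi_i/\sqrt{np}).$$
Since $(E_i-E_{i-1})b^{(i)}=0$, Step 1 gives $E\|s(\hat b-\mu)+tg-\sum_iD_i\|^2\to0$.

By (S1), $E_{i-1}D_iD_i^\top\preceq Cn^{-2}I$. Thus $A=\sum_iE_{i-1}D_iD_i^\top$ has norm at most $C/n$. Moreover, $\|\sum_iD_i\|^2-\operatorname{tr}A$ is a sum of martingale increments of $L^2$ norm $O(1/n)$. For an independent subject $X_0$, A1 and Step 2 now give
$$X_0^\top AX_0=\operatorname{tr}A+o_P(1)=s^2\sigma^2+2std+t^2+o_P(1).$$
This is the predictable variation of the martingale $\sum_iX_0^\top D_i$. Lindeberg's condition holds because the variables $n(X_0^\top D_i)^2$ are UI.

Both facts persist after conditioning on events determined by $X_0$ whose probabilities are bounded below. Apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) under each such conditioning, along subsequences on which $\sigma$ and $d$ converge. It follows that the conditional law of $(X_0^\top(\hat b-\mu),X_0^\top g)$ given $X_0$ is within $o_P(1)$, in $d_{BL}$, of the centered normal law with variances $\sigma^2,1$ and covariance $d$. With Step 2, this proves (i).

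By (S1), the same holds for $(X_1^\top(b^{(1)}-\mu),X_1^\top g)$ given $(X_1,Y_1,\Delta_1)$. The map $W\mapsto U$ is 1-Lipschitz, and $(X_1^\top\hat b)^2$ is UI by (S1). So (S2) and Step 2 give (ii). Lemma S1 shows that the factors $\chi_i$ change $F$ by $o_P(1)$ uniformly on balls, which gives (iii).

*Step 4: optimality.* Put $\psi=\ell'(U)$. Stationarity reads $n^{-1}\sum_i\psi_iX_i+\lambda(\hat b-g)=0$. Take its expectation, and the expectations of its inner products with $g$ and with $\hat b-\mu$. By (S2) and Step 3, up to $o(1)$,
$$E[X\psi]=-\lambda\mu,\qquad\frac d\sigma E[Z\psi]=\lambda(1-d),\qquad\sigma E[Z\psi]-\gamma E\psi^2=\lambda(d-\sigma^2).$$
The first relation holds in norm, because $\|E[X\zeta]\|\le\|\zeta\|_2$ for every scalar variable $\zeta$. The other two give
$$\|U-W\|_2^2=\gamma^2E\psi^2=\delta(\sigma^2-d^2)+o(1).$$
This proves feasibility, and also $\sqrt\delta\|\psi\|_2-E[Z\psi]\le\lambda\sigma+o(1)$. By convexity and Cauchy–Schwarz,
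$$E\ell(U)-E\ell(U_0)\le E\psi(U-U_0)\le\lambda\{d-\|\mu\|^2-\sigma^2+\mu^\top\mu_0+\sigma\sigma_0\}+o(1),$$
which implies (iv). $\square$

## S5 Existence of the MPLE

We smooth $|R|$ by
$$\varrho(w)=\lambda^2\log(e^{w/\lambda^2}+e^{-\Delta w/\lambda^2}).$$
Then $|R|\le\varrho\le|R|+\lambda^2$, and Proposition S6 applies to bounded shifts of $\varrho$.

### Proof of Theorem 3.1(a)

We show that
$$\inf_{\|b\|=1}\mathcal V_n(\mathbf Xb)\ \text{ is bounded away from zero in probability.} \tag{S3}$$
Existence follows at once. Since $\mathcal L_n(\mathbf X\widehat\beta)\le0$, Lemmas S1 and S3(c) then give $\|\widehat\beta\|=O_P(1)$.

Choose $\theta\in(0,1)$ with $\delta/(1-\theta)<\liminf h_n$. Let $\mathcal V'(b)$ be the empirical discordance of the scores $X_i^\top b$ among the first $\lfloor(1-\theta)n\rfloor$ subjects, and let $\mathcal V''(b)$ be that among the rest. For an arbitrary sequence $\eta_n\downarrow0$, put $T=\{b:\|b\|\le1,\ \mathcal V'(b)\le\eta_n\}$.

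Fix $\lambda$, and apply Lemmas S1 and S3(a) and (F4) to the first group. With probability at least $1-\lambda-o(1)$, every $b\in T$ has average loss $\varrho(X_i^\top b-f(Y_i))$ at most $4\lambda^2$ for some $f$ in a finite list.

Apply Proposition S6 to each listed $f$, with $\delta/(1-\theta)$ in place of $\delta$. For the $f$ attached to $b$, part (iii) gives
$$E\ell(U)+\lambda(g^\top b-\|b\|^2/2)\le4\lambda^2+\lambda d+o_P(1).$$
First, this yields $E\ell(U)\le C\lambda$, with $C$ independent of $\lambda$. By (F3) and Lemma S4, $d\le\sigma\le C\lambda$. The display then yields $g^\top b-\|b\|^2/2\le C\lambda$ on $T$. Applying this to $\sqrt\lambda\,b\in T$ gives $\sup_Tg^\top b\le C\sqrt\lambda$. Since $\lambda$ is arbitrary, $E\sup_Tg^\top b\to0$.

By Sudakov's inequality, for each fixed $\epsilon>0$ the unit vectors in $T$ have an $\epsilon$-net of size $e^{o_P(n)}$, determined by the first group. For each net point $b_0$, A2 and the bounded differences inequality give $\mathcal V''(b_0)\ge c_0^2/2$ with conditional probability at least $1-e^{-cn}$. Lemma S1 gives $|\mathcal V''(b)-\mathcal V''(b_0)|\le O_P(1)\|b-b_0\|$.

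Take a union bound and then let $\epsilon\to0$. With probability tending to one, every unit $b$ has $\mathcal V'(b)>\eta_n$ or $\mathcal V''(b)\ge c_0^2/4$. Since $\mathcal V_n(\mathbf Xb)\ge c\max\{\mathcal V'(b),\mathcal V''(b)\}$ and $\eta_n$ is arbitrary, (S3) follows. $\square$

### Proof of Theorem 3.1(b)

By (F3), there are $\epsilon>0$ and uniformly bounded $\mu_0$ and $f\in\mathcal F$ with $\|R(W_0-f(Y))\|_2\le\sqrt\delta-\epsilon$, where $W_0=Z+\mu_0^\top X$. An arbitrarily small constant shift of $f$ lets us also assume $f(Y)\ne0$ almost surely.

Put $\omega=f(Y)-\epsilon(1-\Delta)$ and $U_0=W_0-R(W_0-\omega)$. Then $(\mu_0,1,U_0)\in\mathcal C_n$ and $R(U_0-\omega)=0$.

Apply Proposition S6 to $\ell(u)=\varrho(u-\omega)$. Part (iv) gives $E|R(U-\omega)|\le C\lambda$ and $\|\mu\|+\sigma\le C$ for large $n$, with $C$ independent of $\lambda$. The equation for $U$ implies $|R(U-\omega)|\le|W-\omega|$. So $R(U-\omega)^2$ is UI uniformly in $\lambda$. By (ii), the residuals $e_i=R(X_i^\top\hat b-\omega_i)$ satisfy
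$$\lim_{\lambda\to0}\limsup_nE\|e\|^2/n=0. \tag{S4}$$

Consider the system $X_i^\top b=f(Y_i)$ for $i\in D=\{i:\Delta_i=1\}$ and $X_i^\top b\le f(Y_i)$ for $i\notin D$. If it has no solution, Farkas' lemma gives $u$ with $\mathbf X^\top u=0$, $u_{D^c}\ge0$ and $\sum_iu_if(Y_i)<0$. Then
$$0=u^\top\mathbf X\hat b<-\epsilon\|u_{D^c}\|_1+\|u\|\|e\| .$$
Because $P(\Delta=1)\le h_n\le\delta-c$, Lemma S2 applies to $D$ with probability tending to one. It gives $\epsilon<O_P(1)\|e\|/\sqrt n$, where the $O_P(1)$ factor does not depend on $\lambda$. By (S4), the system is therefore solvable with probability tending to one.

Any solution has $\mathcal V_n(\mathbf Xb)=0$. It is nonzero whenever $D\ne\emptyset$, and this has probability tending to one by A2. $\square$

### Proof of Theorem 3.2

*Reduction to a distance.* Let $\mathbf Q$ have rows $Q_i^\top$. The law of large numbers for U-statistics and compactness give, with probability tending to one, $\mathcal V_n(\mathbf Q\mu)\ge c_0^2\|\mu\|/2$ for all $\mu$. On this event, the MPLE exists exactly when the span of the Gaussian columns meets the polyhedral cone
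$$\mathcal K=\{u:\mathcal V_n(u)=0\}+\operatorname{span}\mathbf Q$$
only at zero.

Given $\mathcal K$, let $n-\nu$ be distributed according to its conic intrinsic volumes. Crofton's formula and interlacing (Amelunxen et al., 2014, (5.10) and Proposition 5.9) state that an independent uniform $j$-dimensional subspace meets $\mathcal K$ trivially with probability between $P(\nu>j\mid\mathcal K)$ and $P(\nu\ge j\mid\mathcal K)$. For a subspace $\mathcal K$ this is immediate. So it suffices to prove $(\nu-nh)/\sqrt n\to^dN(0,\varsigma^2)$.

By the master Steiner formula (McCoy and Tropp, 2014), the squared distance from an independent standard Gaussian vector to $\mathcal K$ has the mixture law $\chi^2_\nu$. This squared distance is
$$D_n=\min_{\mu,\,f\in\mathcal F}\sum_iR(Z_i+\mu^\top Q_i-f(Y_i))^2 .$$

*The population residual.* Write $\theta=(\mu,f)$ and $r_\theta=R(Z+\mu^\top Q-f(Y))$. We have
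$$R(w')^2\ge R(w)^2+2R(w)(w'-w)+\{R(w')-R(w)\}^2.$$
Applying this at the midpoint of two parameters gives
$$\|r_\theta-r_{\theta'}\|_2^2\le2(Er_\theta^2+Er_{\theta'}^2-2h). \tag{S5}$$
This proves that the limit $r$ exists.

Let $M=\log^3n$ and $\Theta_n=\{\theta:\|\mu\|\le C_0,\ |f|\le M\}$, with $C_0$ large. By Helly's theorem, $Er_\theta^2$ has a minimizer $(\mu,f)$ on $\Theta_n$. Call its residual $r_n$. By (F2), (F3) and the exponential moment, $Er_n^2=h+O(n^{-2})$.

For small $s>0$ the function $f-sf^7$ is admissible, so $E[r_nf(Y)^7]\ge0$. Put $W=Z+\mu^\top Q$. Where $r_n\ne0$ we have $f(Y)=W-r_n$, and Young's inequality gives $r_n(W-r_n)^7\le-r_n^8/2+CW^8$. Hence $Er_n^8\le C$ and $r_n\to r$ in $L^4$.

Put $a=\mu^\top Q-f(Y)$. Scaling $\theta$ by $1+s$ gives $h\le Er_n^2+2sE[r_na]+s^2Ea^2$. Taking $s=\pm1/n$ shows that $E[r_na]\to0$, so $E[Zr_n]\to h$. Gaussian integration by parts gives
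$$E[Zr_n^3]=3Er_n^2,\qquad E[Z^2r_n^2]=Er_n^2+2E[Zr_n].$$
In the limit, $E[r^2(r-Z)^2]=Er^4-3h$, that is, $\operatorname{var}(r^2)=\varsigma^2+2h$. Also $\varsigma>0$, because $0<h<1$.

*Expansion of $D_n$.* With probability tending to one, $\max_i(|Z_i|+\|Q_i\|)\le\log^2n$. By (F2) and the empirical version of (F3), $D_n$ is then attained at some $\hat\theta\in\Theta_n$ with probability tending to one. Put
$$\zeta_\theta=(r_\theta^2-r_n^2)1\{|Z|+\|Q\|\le\log^2n\}.$$
On $\Theta_n$,
$$|\zeta_\theta|\le CM^2,\qquad\|\zeta_\theta\|_2\le CM\|r_\theta-r_n\|_2,\qquad E\zeta_\theta=Er_\theta^2-h+O(n^{-2}).$$
By (F4), this class has bracketing entropy at most $CM^2/\epsilon$. For the empirical process $\mathbb G_n$, the maximal inequality in Lemma 19.36 of van der Vaart (1998) therefore reads
$$E\sup_{\|\zeta_\theta\|_2<\eta}|\mathbb G_n\zeta_\theta|\le C\{M\sqrt\eta+M^4/(\eta\sqrt n)\}.$$

The empirical mean of $\zeta_{\hat\theta}$ is nonpositive. Taking $\eta=CM^2$ and using (S5) gives $\|\zeta_{\hat\theta}\|_2=O_P(M^2n^{-1/4})$. Taking $\eta=n^{-1/5}$ then gives $\mathbb G_n\zeta_{\hat\theta}=o_P(1)$. Since $E\zeta_\theta\ge-O(n^{-2})$, we obtain
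$$D_n=\sum_ir_{n,i}^2+o_P(\sqrt n).$$

Lyapunov's theorem gives $(D_n-nh)/\sqrt n\to^dN(0,\varsigma^2+2h)$. In particular, $\nu/n\to^ph$. Conditioning on $\nu$,
$$Ee^{it(D_n-nh)/\sqrt n}=e^{-ht^2}Ee^{it(\nu-nh)/\sqrt n}+o(1).$$
This gives the required limit for $\nu$. Uniformity in $p$ follows from the continuity of $\Phi$. $\square$

## S6 Error analysis of the MPLE

### Proof of Theorem 4.1

Lemma S5 covers the claims about (2). We apply Proposition S6 to the losses $\ell_a$, with $\Lambda_a$ computed in the population. For fixed $L$, the empirical version of $\Lambda_a$ differs from it by $o_P(1)$ uniformly in $a$ and $y$, because $a$ is a mixture of indicators of half-lines. Limits are taken in the order $n\to\infty$, $L\to\infty$, $\lambda\to0$.

By Lemma S3(b,f), $E\ell_a(U)\ge-C(1+\|\mu\|+\sigma)$ on $\mathcal C_n$, with $C$ independent of $L$ and $a$. So $J\le1$ forces $\|\mu\|+\sigma\le C/\lambda$. For such triples, $(\mu,\sigma,U\wedge L)$ violates the constraint by at most $\|(W-L)_+\|_2=o_L(1)$. Lemmas S5 and S3(f) give
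$$m_n-o_L(1)\le\mathcal L(U\wedge L)\le E\ell_a(U)+o_L(1). \tag{S6}$$
As $m_n\le0$, it follows that $J\ge m_n-o_L(1)$ on all of $\mathcal C_n$, for every $a$.

*Lower bound.* Outside an event of arbitrarily small probability, $\|\widehat\beta\|\le B$ and the empirical laws of $\mathbf X\widehat\beta$ are UI. By Lemma S3(f) and (F4), some $a$ in a finite list satisfies
$$\mathcal L_n(\mathbf X\widehat\beta)\ge\frac1n\sum_i\ell_{a,i}(X_i^\top\widehat\beta)-o_L(1)-o_P(1).$$
By Proposition S6(iii), the right side is at least $m_n-C_B\lambda-o_L(1)-o_P(1)$. Hence
$$\mathcal L_n(\mathbf X\widehat\beta)\ge m_n-o_P(1). \tag{S7}$$

*An approximate minimizer.* Let $(\mu_n,\sigma_n,U_n)$ solve (2). By Lemma S3(f), choose $a$ with $E\ell_a(U_n)\le m_n+o_L(1)$. Proposition S6(iv) gives $J(\mu,\sigma,U)\le m_n+C\lambda+o_L(1)+o(1)$. By (S6), $(\mu,\sigma,U\wedge L)$ is nearly feasible and nearly optimal.

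Since $\ell_a'\ge-1$, we have $U\le W+\delta/\lambda$, so $E(U-L)_+^2=o_L(1)$. Put $\tilde u=(\mathbf X\hat b)\wedge L$. Proposition S6(ii) now controls $\|\mathbf X\hat b-\tilde u\|$ and, through Lemma S3(f), also $\mathcal L_n(\tilde u)$. Let $\lambda\to0$ and $L\to\infty$ along a sufficiently slow diagonal sequence. We obtain
$$\|\mathbf X\hat b-\tilde u\|=o_P(\sqrt n),\qquad\mathcal L_n(\tilde u)\le m_n+o_P(1). \tag{S8}$$
By Proposition S6(i) and Lemma S5, this $\hat b$ satisfies (3) and (4) with $(\mu_n,\sigma_n)$.

*Comparison with the MPLE.* The vector $\widehat\psi=n\nabla\mathcal L_n(\mathbf X\widehat\beta)$ has entries at least $-1$ that sum to zero, so $\|\widehat\psi\|_1\le2n$. Also $\mathbf X^\top\widehat\psi=0$. Lemma S2 with $D=\emptyset$ gives $\|\widehat\psi\|=O_P(\sqrt n)$. By convexity, for all $u$ and $b$,
$$\mathcal L_n(u)\ge\mathcal L_n(\mathbf X\widehat\beta)-O_P(1)\|u-\mathbf Xb\|/\sqrt n .$$
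Together with (S7) and (S8), this shows that $\mathcal L_n$ equals $m_n+o_P(1)$ at $\mathbf X\widehat\beta$, at $\tilde u$, and at their midpoint.

Lemmas S1 and S3(d) give $\mathcal V_n(\mathbf X\widehat\beta-\tilde u)\to^p0$, and hence $\mathcal V_n(\mathbf X(\widehat\beta-\hat b))\to^p0$. By (S3), $\|\widehat\beta-\hat b\|\to^p0$. Thus (3) and (4) pass to $\widehat\beta$. $\square$

### Proof of Corollary 4.2

For bounded $\mu$, pass to a subsequence on which $\mu^\top v\to t$ and $(v^\top X,\mu^\top X)\to^d(Q,tQ+B)$. Condition (5) and UI give $E[Be^{isQ}]=0$ for all $s$, so $E[B\mid Q]=0$.

The law of $(Y,\Delta)$ given $v^\top X=q$ is continuous in $q$ in total variation. By Skorokhod representation and maximal coupling, we can put both models on one space, with a common independent $Z$, so that:

- the pair converges in $L^2$;
- the two outcomes agree with probability tending to one;
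- $B$ has conditional mean zero given $(Q,Y,\Delta,Z)$ of the limit model.

For uniformly bounded $f$, the objective in (1) changes by $o(1)$ under this coupling. Removing $B$ can only decrease it, by Jensen's inequality. With (F3), this gives $\liminf h_n\ge h$. The choice $\mu=tv$ gives $\limsup h_n\le h$.

For (2), note that $E\ell_a(U)$ changes by $o(1)$ between the models when $L$ is fixed and $\|U\|_2$ is bounded. By Lemma S3(f), $\mathcal L(U\wedge L)$ in either model is at most $\mathcal L(U)+o_L(1)+o(1)$ in the other. Conditioning $U\wedge L$ on the variables of a model increases neither $\mathcal L$ nor the norm in the constraint, and in the limit model it removes $B$.

Lemma S5 applies to both models. Transferring the minimizer of the $n$th model shows that $\liminf m_n$ is at least the optimal value in the limit model. Transferring the limit minimizer back then gives nearly feasible, nearly optimal triples with pair $(\kappa a^*v,b^*)$. So $\|\mu_n-a^*\beta^*\|\to0$ and $\sigma_n\to b^*$, and Theorem 4.1 applies.

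For Gaussian $X$, the left side of (5) is zero. For independent coordinates with $\max_j|v_j|\to0$, UI gives $E[X_je^{isv_jX_j}]=isv_j+o(|v_j|)$ uniformly in $j$, where $X_j$ here denotes a coordinate. By Lindeberg's theorem, $v^\top X\to^dN(0,1)$ and $E[Xe^{isv^\top X}]=ise^{-s^2/2}v+o(1)$ in norm. $\square$

## S7 Verification of the assumptions

### Proof of Proposition 2.1

*A1.* For independent coordinates, the off-diagonal part of $X^\top AX$ has variance $O(p)$. The centered diagonal part is $o(p)$ in $L^1$ by truncation. Truncation also splits $v^\top X$ into a sum with bounded fourth moment and a sum with small variance, which gives UI.

For log-concave $X$, linear forms have bounded fourth moments. The thin-shell theorem (Klartag, 2007) gives $E|\|X'\|^2-j|=o(j)$ uniformly over isotropic log-concave $X'\in\mathbb R^j$. Applied to marginals, it proves A1 for orthogonal projections $A$. Every symmetric contraction is a difference of averages of projections.

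*A2.* Symmetry and UI give $P\{v^\top(X_2-X_1)\ge c\}\ge c$. At least half of this probability remains if we restrict both linear predictors to a large bounded interval. On that set, the conditional probability of $\{\Delta_1=1,Y_2>Y_1\}$ is bounded below.

*A3.* We adapt the net argument of Rudelson and Vershynin (2009). By Lemma S1, we may work on the event that $\|\mathbf X^\top w\|\le Bn\|w\|_\infty$ for all $w$.

For unit $u$ and $\rho\le1/2$, let $u^\rho$ round each entry toward zero to a multiple of $\rho/\sqrt n$. Then $1/2\le\|u^\rho\|\le1$ and $\|\mathbf X^\top(u-u^\rho)\|\le B\rho\sqrt n$. For $s\le n$, the number of rounded vectors with at most $s$ nonzero entries is at most
$$\binom ns\Big(\frac{4en}{\rho s}\Big)^s\le C^n\rho^{-s}. \tag{S9}$$
Suppose that each relevant $w=u^\rho$ satisfies, for fixed $t$ and large $n$,
$$P(\|\mathbf X^\top w\|\le t\sqrt p)\le(Ct)^p, \tag{S10}$$
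with $C$ independent of $\rho$. Then the probability that some admissible $u$ has $\|\mathbf X^\top u\|\le\rho\sqrt n$ is at most $C_B^n\rho^{\epsilon p}$. This tends to zero for small $\rho$.

For log-concave $X$, the vector $\mathbf X^\top w/\|w\|$ is isotropic and log-concave. Its density is at most $C^p$ by the slicing theorem (Klartag and Lehec, 2024), which gives (S10).

For independent coordinates, the entries $S_j$ of $\mathbf X^\top w$ are independent, with variance at least $1/4$ and UI squares. Chernoff's bound gives $P(\|\mathbf X^\top w\|\le c_1\sqrt p)\le e^{-c_1p}$. Fix $\rho_1\le1/2$ with $B\rho_1\sqrt n\le c_1\sqrt p/2$. For small $\eta>0$, the first bound in (S9) and a union bound handle all $u$ for which $u^{\rho_1}$ has at most $\eta n$ nonzero entries.

For the other $u$, and $\rho\le\rho_1/2$, at least $\eta n$ entries of $w=u^\rho$ have magnitude at least $\rho_1/(2\sqrt n)$. We use the Kolmogorov–Rogozin inequality. If $m$ independent summands each put mass at most $1-c$ on every interval of length $l$, it states that their sum puts mass at most $Ct/(l\sqrt{cm})$ on every interval of length $t\ge l$.

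With $m=\lceil\eta n\rceil$ and $l=c\rho_1/\sqrt n$, this gives $Ee^{-S_j^2/t^2}\le Ct$ for fixed $t$ and large $n$. Independence and Markov's inequality give (S10). $\square$
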